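# A short proof of the optimality of quadratic shrinkage for large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ledoit and Wolf (2022) showed that their quadratic-inverse shrinkage estimator asymptotically minimizes the Frobenius loss among rotation-equivariant covariance matrix estimators that have a limiting shrinkage function. This paper gives a short proof. As in their theorem, the ratio of dimension to sample size converges to a limit in $(0,1)$, the underlying variates are i.i.d., and the population eigenvalues have a limiting distribution and stay bounded away from zero and infinity. One resolvent identity shows that limit points of the expected Stieltjes transform solve the Marčenko–Pastur equation. Connectedness then traps the transform in an annulus, which bounds the estimator, and in a small disc, which makes it converge. No stability estimate for the equation is needed, and the only result imported from random matrix theory is the Bai–Yin theorem on extreme eigenvalues. The proof requires four moments instead of sixteen, and it allows bandwidths of order $n^{-\alpha}$ for $0<\alpha<1/2$ instead of $0<\alpha<2/5$.

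**Keywords:** Inverse shrinkage; large-dimensional asymptotics; Marčenko–Pastur equation; rotation equivariance; Stieltjes transform

## 1. Introduction

When the number of variables is comparable to the number of observations, the eigenvalues of the sample covariance matrix are too dispersed. The remedy of Stein (1986) is to retain the sample eigenvectors and correct the eigenvalues. Ledoit and Wolf (2022), henceforth LW, turned his formula into the quadratic-inverse shrinkage (QIS) estimator. Their main result, Theorem 4.1, says that QIS attains the smallest limiting Frobenius loss in a broad rotation-equivariant class. The estimator takes one line to write down, and the objective here is to give it a correspondingly simple proof.

Earlier work falls into two groups. The first studies the resolvent at a fixed distance from the real axis. It includes Marčenko and Pastur (1967), Silverstein (1995), and Ledoit and Péché (2011), who identified the optimal limiting shrinkage function. Benaych-Georges (2022) gives a short Gaussian proof of the identity behind that function. Such results do not settle the matter, because QIS evaluates the resolvent at a distance from the axis that tends to zero.

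The second group deals with this vanishing distance. By their own account, LW extend the kernel estimation theory of Jing *et al.* (2010) and Ledoit and Wolf (2020) to unbounded kernels, Hilbert transforms and inverse eigenvalues. Their sixteen moments come from the first of these papers. Local laws give much finer information, at the price of regularity conditions on the spectrum and stronger moment conditions; see Knowles and Yin (2017), Latimer and Robinson (2023), and Lin and Pan (2024).

The closest recent work is Karamikabir and Arashi (2026), who prove optimality of a related estimator in a Gaussian copula model without spectral regularity. They also cover $p\ge n$ and compare with the finite-sample oracle, which we do not. They describe their key step as a stability lemma for the Marčenko–Pastur equation at points where the imaginary part of the transform is bounded below. They rely on Silverstein and Choi (1995) for boundary values, and their estimator is capped to guard against small denominators.

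Our contribution is to dispense with stability estimates. The expected Stieltjes transform is continuous, so it cannot leave a region without crossing the boundary. We choose boundaries on which the Marčenko–Pastur equation has no solution. The equation then has to be verified only at a hypothetical crossing point, where the transform is bounded and the verification is easy. One such argument yields both the convergence of QIS and its boundedness, with no cap. The theorems of Silverstein and of Ledoit and Péché, in the forms needed, are proved along the way. The theorem of Silverstein and Choi is not used.

Most ingredients are standard. The leave-one-out computation is a variant of the one in Silverstein (1995). Bounded differences were applied to sample spectra by Guntuboyina and Leeb (2009), and Benaych-Georges (2022) suggests them for the non-Gaussian case. Evaluating the optimal formula off the real axis appears in Bun, Bouchaud and Potters (2017). Continuity arguments, paired with stability estimates, are basic to local laws (Benaych-Georges and Knowles, 2017), and connectedness is a familiar tool for boundary values of such transforms (Belinschi, 2008). As in Karamikabir and Arashi (2026), precise control is sought only where the density is positive. What appears to be new is the use of two traps in place of all quantitative analysis of the equation.

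Section 2 rewrites QIS in terms of a Stieltjes transform. Section 3 states the theorem, Section 4 treats two other loss functions, and Section 5 concludes. The Appendix contains the complete asymptotic proofs.

## 2. Finite-sample analysis

### 2.1. General setup

Let $Y_n$ be an $n\times p$ data matrix with population covariance matrix $\Sigma_n$, where $c_n:=p/n<1$. The sample covariance matrix is
$$S_n:=Y_n'Y_n/n=\sum_{j=1}^p\lambda_{n,j}\,u_{n,j}u_{n,j}',$$
with orthonormal eigenvectors $u_{n,j}$. Put $\overline d_{n,j}:=u_{n,j}'\Sigma_nu_{n,j}$. We use three measures:

- $H_n$ puts mass $1/p$ at each eigenvalue of $\Sigma_n$;
- $F_n$ puts mass $1/p$ at each $\lambda_{n,j}$;
- $W_n$ puts mass $\overline d_{n,j}/p$ at each $\lambda_{n,j}$.

### 2.2. Class of estimators and loss function

The estimators have the form $g(S_n):=\sum_j g(\lambda_{n,j})\,u_{n,j}u_{n,j}'$, where the real function $g$ may depend on $S_n$. The Frobenius loss is
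$$\mathcal L_n^{\rm FR}(g):=\frac1p\mathsf{Tr}\big[(\Sigma_n-g(S_n))^2\big]=\int\tau^2\,dH_n-2\int g\,dW_n+\int g^2\,dF_n. \tag{2.1}$$

### 2.3. The QIS formula

For nonsingular $S_n$ and a bandwidth $h_n>0$, the smoothed Stein shrinker and its conjugate are
$$\widehat\theta_n(x):=\frac1p\sum_{j=1}^p\frac{\lambda_{n,j}^{-1}(\lambda_{n,j}^{-1}-x)}{(\lambda_{n,j}^{-1}-x)^2+h_n^2\lambda_{n,j}^{-2}},\qquad 
\widehat\theta_n^*(x):=\frac1p\sum_{j=1}^p\frac{h_n\lambda_{n,j}^{-2}}{(\lambda_{n,j}^{-1}-x)^2+h_n^2\lambda_{n,j}^{-2}}.$$
The QIS estimator is $\widehat\delta_n(S_n)$, where for $\lambda>0$
$$\widehat\delta_n(\lambda)^{-1}:=\lambda^{-1}\Big[(1-c_n)^2+2c_n(1-c_n)\widehat\theta_n+c_n^2\big(\widehat\theta_n^{\,2}+\widehat\theta_n^{*2}\big)\Big] \tag{2.2}$$
and both shrinkers are evaluated at $1/\lambda$. These are Equations (4.12)–(4.14) of LW. The value assigned to the estimator when $S_n$ is singular will not matter.

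For $z$ in the open upper half-plane $\mathbb C^+$, let
$$s_n(z):=\frac1n\mathsf{Tr}\big[(Y_nY_n'/n-zI)^{-1}\big]=c_n\int\frac{dF_n(\lambda)}{\lambda-z}-\frac{1-c_n}{z}. \tag{2.3}$$

**Proposition 2.1.** *If $S_n$ is nonsingular, $\lambda>0$ and $z:=\lambda(1+\mathrm ih_n)$, then*
$$\widehat\delta_n(\lambda)^{-1}=\lambda\,\big|s_n(z)-\mathrm i(1-c_n)h_n/z\big|^2. \tag{2.4}$$

**Proof.** The bracket in (2.2) is the squared modulus of $1-c_n+c_n(\widehat\theta_n-\mathrm i\widehat\theta_n^*)$. At $1/\lambda$ we have $\widehat\theta_n-\mathrm i\widehat\theta_n^*=p^{-1}\sum_j\lambda/(z-\lambda_{n,j})$. By (2.3),
$$1-c_n+c_n(\widehat\theta_n-\mathrm i\widehat\theta_n^*)=-\lambda s_n(z)+(1-c_n)(z-\lambda)/z.$$
Since $z-\lambda=\mathrm i\lambda h_n$, the claim follows. □

## 3. Optimality of quadratic shrinkage

### 3.1. Large-dimensional asymptotics

**Assumption 3.1 (Dimension).** As $n\to\infty$, $c_n\to c\in(0,1)$.

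**Assumption 3.2 (Data Generating Process).** We have $Y_n=X_n\sqrt{\Sigma_n}$. The entries of $X_n$ are i.i.d. from a fixed real distribution with mean zero, variance one and finite fourth moment. The matrix $\Sigma_n$ is nonrandom, its eigenvalues lie in a fixed interval $[\underline T,\overline T]\subset(0,\infty)$ for large $n$, and $H_n$ converges weakly to a law $H$.

**Assumption 3.3 (Bandwidth).** The nonrandom bandwidth satisfies $h_n\to0$ and $nh_n^2/\log n\to\infty$.

All three follow from the hypotheses of LW, who require sixteen moments and $h_n\sim Kn^{-\alpha}$ with $0<\alpha<2/5$.

Under Assumptions 3.1–3.2, $F_n$ converges weakly, almost surely, to a nonrandom law $F$ (Silverstein, 1995; reproved in Lemma A.3). Define
$$s(z):=c\int\frac{dF(\lambda)}{\lambda-z}-\frac{1-c}{z},\qquad s(x):=\lim_{\eta\downarrow0}s(x+\mathrm i\eta),\qquad \delta^*(x):=\frac1{x|s(x)|^2}. \tag{3.1}$$
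Lemma A.6 shows that $\delta^*$ is defined and bounded $F$-almost everywhere. It is the function of Ledoit and Péché (2011).

The next condition concerns only the competitors of QIS. It is implied by Assumption 3.3 of LW and, like that assumption, refers to the finitely many intervals that make up $\mathsf{Supp}(F)=\bigcup_\ell[a_\ell,b_\ell]$.

**Assumption 3.4 (Limiting Shrinkage Function).** There is a nonrandom continuous function $\widetilde\delta$ on $\mathsf{Supp}(F)$ such that, almost surely, $\widetilde\delta_n\to\widetilde\delta$ uniformly on compact subsets of $\bigcup_\ell(a_\ell,b_\ell)$. There are also constants $\varepsilon>0$ and $\widetilde K$ such that, almost surely for large $n$,
$$1/\widetilde K\le\widetilde\delta_n\le\widetilde K\quad\text{on}\quad N:=\bigcup_\ell[a_\ell-\varepsilon,b_\ell+\varepsilon].$$

### 3.2. Main result

**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold, and let $L^*:=\int\tau^2\,dH-\int(\delta^*)^2\,dF$.*

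*(a) The QIS estimator satisfies $\mathcal L_n^{\rm FR}(\widehat\delta_n)\to L^*$ in probability.*

*(b) Let $\widetilde\delta_n$ satisfy Assumption 3.4. Then, almost surely,*
$$\mathcal L_n^{\rm FR}(\widetilde\delta_n)-R_n\longrightarrow L^*+\int(\widetilde\delta-\delta^*)^2\,dF, \tag{3.2}$$
*where*
$$R_n:=\frac1p\sum_{j:\,\lambda_{n,j}\notin N}\big(\widetilde\delta_n(\lambda_{n,j})-\overline d_{n,j}\big)^2\ge0 .$$
*If $\max_j|\widetilde\delta_n(\lambda_{n,j})|$ is bounded in probability, then $R_n\to0$ in probability.*

Thus the loss of a competitor that is bounded on the sample spectrum converges to a nonrandom limit, and QIS attains the smallest possible limit. This is Theorem 4.1 of LW.

**Remark 3.1.** The term $R_n$ lets us cover both readings of the boundedness condition in LW. If their bound is understood to hold at all sample eigenvalues, or if no eigenvalue leaves $N$, then $R_n$ vanishes in the limit. If it holds only near $\mathsf{Supp}(F)$, the loss of a competitor need not converge.

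For example, take $\Sigma_n=\mathsf{Diag}(1,\dots,1,10)$, so that $\mathsf{Supp}(F)\subset(0,4)$. Let $\widetilde\delta_n(x)$ equal $1$ for $x\le5$ and $n$ for $x>5$. The largest sample eigenvalue is at least the last diagonal entry of $S_n$, which tends to $10$ in probability. The loss is therefore at least $(n-10)^2/p$ with probability tending to one. Since $R_n\ge0$, no competitor beats QIS asymptotically under either reading. □

### 3.3. The trapping principle

By (2.4), the task is to control $s_n(z)$ when $\operatorname{Im}z$ is of order $h_n$. At that height $s_n$ is still uniformly close to its mean $\overline s_n$. The Marčenko–Pastur equation reads $\Psi(w)=z$, where
$$\Psi(w):=-\frac1w+c\int\frac{\tau\,dH(\tau)}{1+\tau w},\qquad w\in\Omega:=\mathbb C\setminus\big(\{0\}\cup[-1/\underline T,-1/\overline T]\big). \tag{3.3}$$
Any limit point in $\Omega$ of $\overline s_n(z_n)$, as $z_n\to z$, solves this equation. So $\overline s_n(z)$ cannot cross a curve on which $\Psi$ stays away from $z$.

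Very small and very large circles about the origin are such curves, because $\Psi(w)$ tends to infinity as $w\to0$ and to zero as $w\to\infty$. So are small circles about $s(x)\in\mathbb C^+$ when $z$ is near $x$, because the zeros of $\Psi-x$ are isolated.

## 4. Alternative loss functions

LW also consider the Inverse Stein and Minimum Variance losses. In our notation, for $g>0$, these are
$$\mathcal L_n^{\rm IS}(g)=\int g^{-1}dW_n+\int\log g\,dF_n-\int\log\tau\,dH_n-1,$$
$$\mathcal L_n^{\rm MV}(g)=\frac{\int g^{-2}\,dW_n}{\big(\int g^{-1}\,dF_n\big)^2}-\frac1{\int\tau^{-1}\,dH_n}.$$
Their Corollary 4.1 follows from the same proof.

**Corollary 4.1.** *Suppose Assumptions 3.1–3.4 hold and, with probability tending to one, $1/\widetilde K\le\widetilde\delta_n(\lambda_{n,j})\le\widetilde K$ for all $j$. Under either loss function, the losses of $\widetilde\delta_n$ and of $\widehat\delta_n$ converge in probability to nonrandom limits, and the second limit does not exceed the first.*

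## 5. Conclusion

For $c\in(0,1)$, the optimality of QIS follows from one resolvent identity and connectedness. The proof also confirms, for this theorem, the conjecture recorded in Remark 3.1 of LW that four moments suffice. Because the argument is qualitative, it gives no rate of convergence and no information on individual $\overline d_{n,j}$. For those questions, local laws remain the appropriate tool.

## Appendix: Proofs

Assumptions 3.1–3.3 are in force and $n$ is large. We drop the subscript $n$ on matrices. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator norm and the unnormalized Frobenius norm, and $C$ denotes constants independent of $n$. Apart from textbook facts on analytic functions, weak convergence and Stieltjes inversion, we use three results.

1. **Bai and Yin (1993).** For i.i.d. entries with mean zero, variance one and finite fourth moment, and $p/n\to c\in(0,1)$, the extreme eigenvalues of $X'X/n$ converge in probability to $(1\pm\sqrt c)^2$.
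2. **McDiarmid (1989).** If a real function $f$ of $n$ independent arguments changes by at most $d$ when one argument is changed, then $\mathbb P(|f-\mathbb Ef|\ge\epsilon)\le2\exp\{-2\epsilon^2/(nd^2)\}$.
3. **Fatou's theorem.** The Stieltjes transform of a finite measure has a finite vertical limit at Lebesgue-almost every real point.

Fix $0<a<\underline T(1-\sqrt c)^2$ and $b>\overline T(1+\sqrt c)^2$. The eigenvalues of $S$ lie between $\underline T\lambda_{\min}(X'X/n)$ and $\overline T\lambda_{\max}(X'X/n)$. Hence
$$\mathbb P\big(\text{all }\lambda_{n,j}\in[a,b]\big)\to1. \tag{A.1}$$
Let $\mathbb H_n:=\{z:\operatorname{Im}z\ge ah_n\}$ and $\overline s_n:=\mathbb Es_n$.

### A.1. Resolvent estimates

Write $S=\sum_{k=1}^nr_kr_k'$, where $r_k:=\sqrt\Sigma\,x_k/\sqrt n$ and $x_k'$ is row $k$ of $X$. For $z\in\mathbb C^+$ with $\eta:=\operatorname{Im}z$, set
$$G:=(S-zI)^{-1},\qquad G_k:=(S-r_kr_k'-zI)^{-1},\qquad t_n(A):=\frac1n\mathsf{Tr}(GA).$$
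Thus $s_n=t_n(I)-(1-c_n)/z$ and $t_n(\Sigma)=c_n\int(\lambda-z)^{-1}dW_n(\lambda)$. The difference
$$G_k-G=Gr_kr_k'G_k \tag{A.2}$$
has rank at most one and operator norm at most $2/\eta$. Therefore
$$\|G_k-G\|_F\le2/\eta,\qquad|\mathsf{Tr}[(G_k-G)A]|\le2\|A\|/\eta. \tag{A.3}$$

**Lemma A.1 (Concentration).** *For nonrandom $A$ with $\|A\|\le1$,*
$$\mathbb P\big(|t_n(A)-\mathbb Et_n(A)|\ge\epsilon\big)\le4e^{-n\eta^2\epsilon^2/16},\qquad\mathbb E|t_n(A)-\mathbb Et_n(A)|^2\le\frac{64}{n\eta^2}.$$
*Moreover, for every compact set $Q$, $\sup_{Q\cap\mathbb H_n}|s_n-\overline s_n|\to0$ almost surely.*

**Proof.** By (A.3), changing one $r_k$ changes $t_n(A)$ by at most $4/(n\eta)$. McDiarmid's inequality, applied to the real and imaginary parts, gives the tail bound. Integrating it gives the variance bound.

On $\mathbb H_n$, both $s_n$ and $\overline s_n$ are Lipschitz with constant $(ah_n)^{-2}\le n$. It therefore suffices to take the supremum over an $n^{-2}$-net of $Q\cap\mathbb H_n$, which has $O(n^4)$ points. By Assumption 3.3, $\sum_nn^4\exp(-na^2h_n^2\epsilon^2/16)<\infty$ for every $\epsilon>0$. The Borel–Cantelli lemma concludes. □

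**Lemma A.2 (Limit Points).** *Suppose that, along a subsequence, $z_n\in\mathbb H_n$, $z_n\to z\ne0$ and $\overline s_n(z_n)\to w\in\Omega$. Then $\Psi(w)=z$. Moreover, $\mathbb Et_n(\Sigma)$, evaluated at $z_n$, converges to $-1-1/(zw)$ along that subsequence.*

**Proof.** Evaluate everything at $z_n$ and put $\eta:=\operatorname{Im}z_n$, so that $\sqrt n\,\eta\to\infty$. Let $A$ be a nonrandom matrix with $\|A\|\le C$.

Set $\underline G:=(YY'/n-z_nI)^{-1}$. Since $YGY'/n=I+z_n\underline G$,
$$\beta_k:=1-r_k'Gr_k=-z_n\underline G_{kk},\qquad\text{and so}\qquad\frac1n\sum_k\beta_k=-z_ns_n.$$
Multiplying (A.2) on the left by $r_k'$ gives $r_k'G=\beta_kr_k'G_k$. Hence
$$\mathsf{Tr}A+z_n\mathsf{Tr}(GA)=\mathsf{Tr}(SGA)=\sum_k\beta_k\,r_k'G_kAr_k.$$
With $\xi_k:=r_k'G_kAr_k-t_n(A\Sigma)$, this becomes the exact identity
$$\frac1n\mathsf{Tr}A+z_nt_n(A)+z_ns_n\,t_n(A\Sigma)=\frac1n\sum_k\beta_k\xi_k. \tag{A.4}$$

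We bound the right side. The spectral theorem gives $\|G\|_F^2\le\|\underline G\|_F^2=n\operatorname{Im}s_n/\eta$. Because $\overline s_n(z_n)$ is bounded by hypothesis,
$$\mathbb E\|G\|_F^2\le\frac{Cn}\eta,\qquad\frac1n\sum_k\mathbb E|\beta_k|^2\le\frac C\eta. \tag{A.5}$$
For a fixed complex matrix $M$, expanding the square gives
$$\mathbb E|x_k'Mx_k-\mathsf{Tr}M|^2=(\mu_4-1)\sum_j|M_{jj}|^2+\sum_{j<l}|M_{jl}+M_{lj}|^2\le C\|M\|_F^2,$$
where $\mu_4$ is the fourth moment of the entries. Apply this conditionally to $M=\sqrt\Sigma\,G_kA\sqrt\Sigma/n$, which is independent of $x_k$. By (A.3), $|\mathsf{Tr}M-t_n(A\Sigma)|\le C/(n\eta)$. Using (A.3) again and (A.5),
$$\mathbb E|\xi_k|^2\le\frac C{n^2}\mathbb E\|G_k\|_F^2+\frac C{(n\eta)^2}\le\frac C{n\eta}.$$
By Cauchy–Schwarz and (A.5), the right side of (A.4) has expected modulus at most $C/(\sqrt n\,\eta)\to0$.

On the left side, Lemma A.1 gives $|\mathbb E[s_nt_n(A\Sigma)]-\overline s_n\mathbb Et_n(A\Sigma)|\le C/(n\eta^2)\to0$. Therefore
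$$\frac1n\mathsf{Tr}A+z_n\,\mathbb Et_n\big(A(I+\overline s_n\Sigma)\big)\longrightarrow0. \tag{A.6}$$
Note that $z_n\mathbb Et_n(I)\to zw+1-c$.

First take $A=(I+\overline s_n\Sigma)^{-1}$, which is nonrandom and has bounded norm because $w\in\Omega$. Then (A.6) gives
$$c\int\frac{dH(\tau)}{1+\tau w}+zw+1-c=0.$$
Dividing by $w$ yields $\Psi(w)=z$. Next take $A=I$. Then (A.6) gives $1+zw+z_n\overline s_n\mathbb Et_n(\Sigma)\to0$, which is the second claim. □

**Lemma A.3 (Weak Limits).** *There are nonrandom measures $F$ and $W$, concentrated on $(a,b)$, such that $F_n\to F$ and $W_n\to W$ weakly, almost surely. For $z\in\mathbb C^+$, with $s$ as in (3.1),*
$$\overline s_n(z)\to s(z)\qquad\text{and}\qquad c\int\frac{dW(\lambda)}{\lambda-z}=-1-\frac1{zs(z)}. \tag{A.7}$$

**Proof.** The laws $\mathbb EF_n$ live on $[0,\infty)$ and have mean at most $\overline T$, so they are tight. Let $F$ be a subsequential limit and define $s$ by (3.1). Then $s(z)\in\mathbb C^+\subset\Omega$, and Lemma A.2 with $z_n=z$ gives $\Psi(s(z))=z$.

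The function $1/\Psi(w)=-w+O(w^2)$ extends analytically to the origin and is injective near it. Since $|s(z)|\le1/\operatorname{Im}z$, the equation determines $s(z)$ for large $\operatorname{Im}z$, and hence everywhere by analyticity. So $F$ is unique and $\mathbb EF_n\to F$.

Since $W_n\le\overline TF_n$, the measures $\mathbb EW_n$ are tight too. By Lemma A.2, they converge to a measure $W\le\overline TF$ satisfying (A.7).

By Lemma A.1 and Borel–Cantelli, the Stieltjes transforms of $F_n$ and $W_n$ converge almost surely to those of $F$ and $W$ on a countable dense subset of $\mathbb C^+$. The total masses are nonrandom and converge to those of $F$ and $W$, so weak convergence follows. Finally, (A.1) also holds for a slightly smaller interval, which places the supports inside $(a,b)$. □

### A.2. The two traps

**Lemma A.4 (Trapping).** *Let $Q\subset\{\operatorname{Im}z\ge0\}$ be compact and convex, with $0\notin Q$. Let $V\subset\mathbb C$ be bounded and open, with $\partial V\subset\Omega$ and $\Psi(\partial V)\cap Q=\emptyset$. If $s(z_0)\in V$ for some $z_0\in Q\cap\mathbb C^+$, then $\overline s_n(Q\cap\mathbb H_n)\subset V$ for all large $n$.*

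**Proof.** For large $n$, the set $\overline s_n(Q\cap\mathbb H_n)$ is connected and contains the point $\overline s_n(z_0)\in V$. If it is not contained in $V$, it meets $\partial V$. Suppose this happens for infinitely many $n$. Compactness gives a subsequence with $z_n\in Q\cap\mathbb H_n$, $z_n\to z\in Q$ and $\overline s_n(z_n)\to w\in\partial V$. Lemma A.2 then gives $\Psi(w)=z$, a contradiction. □

Let $Q_0:=\{z:a\le\operatorname{Re}z\le b,\ 0\le\operatorname{Im}z\le1\}$. Call $x\in(a,b)$ a *bulk point* if the limit $s(x)$ in (3.1) exists and lies in $\mathbb C^+$.

**Lemma A.5 (Bounds and Convergence).**

*(i) There is $\rho>0$ such that $\rho<|\overline s_n|<1/\rho$ on $Q_0\cap\mathbb H_n$ for all large $n$.*

*(ii) If $x$ is a bulk point, $z_n\in\mathbb H_n$ and $z_n\to x$, then $\overline s_n(z_n)\to s(x)$.*

**Proof.** (i) We have $\Psi(w)\to\infty$ as $w\to0$ and $\Psi(w)\to0$ as $w\to\infty$, while $Q_0$ is compact and omits zero. For small $\rho$, Lemma A.4 therefore applies to $Q=Q_0$, $V=\{\rho<|w|<1/\rho\}$ and $z_0=a+\mathrm i$.

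(ii) The function $\Psi-x$ is analytic and nonconstant on the connected set $\Omega$, so its zeros are isolated. Every sufficiently small disc $V$ centered at $s(x)$ thus has $\partial V\subset\mathbb C^+$ and $x\notin\Psi(\partial V)$. The compact set $\Psi(\partial V)$ then misses a small closed upper half-disc $Q$ centered at $x$. Lemma A.4 applies with $z_0=x+\mathrm i\eta$ for small $\eta$. Hence $\overline s_n(z_n)\in V$ for all large $n$, and $V$ can be taken arbitrarily small. □

**Lemma A.6 (Ledoit–Péché Formula).** *The law $F$ is absolutely continuous, $F$-almost every $x$ is a bulk point, and $dW=\delta^*\,dF$. In particular, $\delta^*\le\overline T$ $F$-almost everywhere.*

**Proof.** Letting $n\to\infty$ in Lemma A.5(i) gives $\rho\le|s|\le1/\rho$ on $Q_0\cap\mathbb C^+$. By (3.1) and (A.7), the Stieltjes transforms of $F$ and $W$ are bounded there. By Fatou's theorem, $s(x)$ exists for Lebesgue-almost every $x\in(a,b)$. Stieltjes inversion and dominated convergence show that $F$ and $W$ have the respective densities
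$$\frac{\operatorname{Im}s(x)}{c\pi}\qquad\text{and}\qquad\frac1{c\pi}\operatorname{Im}\frac{-1}{xs(x)}=\frac{\operatorname{Im}s(x)}{c\pi}\cdot\frac1{x|s(x)|^2}$$
on $(a,b)$. The first density is positive $F$-almost everywhere, and $W\le\overline TF$. All the claims follow. □

### A.3. Proofs of the main results

Work on the almost sure event on which Lemma A.3 holds and $\sup_{Q_0\cap\mathbb H_n}|s_n-\overline s_n|\to0$. Say that $g_n$ *converges regularly* to a Borel function $g$ if two conditions hold:

- the functions $g_n$ are uniformly bounded for large $n$;
- for $F$-almost every $x$, we have $g_n(x_n)\to g(x)$ whenever $x_n\to x$.

Regular convergence implies
$$\int g_n\,dF_n\to\int g\,dF,\qquad\int g_n\,dW_n\to\int g\,\delta^*\,dF. \tag{A.8}$$
Indeed, the quantile functions $q_n$ of $F_n$ converge almost everywhere on $(0,1)$ to the quantile function $q$ of $F$. So $\int_0^1g_n(q_n)\to\int_0^1g(q)$ by bounded convergence. The same argument applies to $W_n$ after normalizing its mass, since $dW=\delta^*\,dF$.

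Applying (A.8) to $g_n$ and $g_n^2$ in (2.1) and completing the square gives
$$\mathcal L_n^{\rm FR}(g_n)\longrightarrow L^*+\int(g-\delta^*)^2\,dF. \tag{A.9}$$

**Proof of Theorem 3.1.** (a) Define $g_n$ on $[a,b]$ by formula (2.4), and let $g_n=1$ elsewhere. For $x\in[a,b]$ and large $n$, the point $z=x(1+\mathrm ih_n)$ lies in $Q_0\cap\mathbb H_n$. Moreover,
$$s_n(z)-\mathrm i(1-c_n)h_n/z-\overline s_n(z)\to0\quad\text{uniformly in }x\in[a,b].$$
Lemma A.5(i) therefore gives
$$\frac{\rho^2}{4b}\le g_n\le\frac4{a\rho^2}\quad\text{on }[a,b]\text{ for large }n. \tag{A.10}$$
Lemma A.5(ii) gives $g_n(x_n)\to\delta^*(x)$ whenever $x_n$ tends to a bulk point $x$. By Lemma A.6, $g_n$ converges regularly to $\delta^*$, and (A.9) yields $\mathcal L_n^{\rm FR}(g_n)\to L^*$ almost surely. By (A.1) and Proposition 2.1, $g_n(S_n)$ equals the QIS estimator with probability tending to one.

(b) Let $g_n:=\widetilde\delta_n\mathbb 1_N$. The finitely many endpoints $a_\ell,b_\ell$ form an $F$-null set. So Assumption 3.4 implies that $g_n$ converges regularly to $\widetilde\delta$ almost surely, and (A.9) applies. By (2.1),
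$$\mathcal L_n^{\rm FR}(\widetilde\delta_n)-R_n=\mathcal L_n^{\rm FR}(g_n)-\frac1p\sum_{j:\,\lambda_{n,j}\notin N}\overline d_{n,j}^{\,2}.$$
The last term is at most $\overline T^{\,2}F_n(N^c)$. It tends to zero because $\mathsf{Supp}(F)$ lies in the interior of $N$. This proves (3.2). The final claim follows from
$$R_n\le\Big(\max_j|\widetilde\delta_n(\lambda_{n,j})|+\overline T\Big)^2F_n(N^c).\qquad\square$$

**Proof of Corollary 4.1.** For QIS, use the function $g_n$ from part (a), which is bounded away from zero by (A.10). For the competitor, let $g_n$ be $\widetilde\delta_n$ clipped to $[1/\widetilde K,\widetilde K]$. In each case $g_n(S_n)$ equals the estimator with probability tending to one, and $g_n^{-1}$, $g_n^{-2}$ and $\log g_n$ converge regularly.

Let $g$ be the limit of $g_n$. By (A.8), the two losses converge, up to additive constants that do not depend on $g$, to
$$\int\Big(\frac{\delta^*}g+\log g\Big)dF\qquad\text{and}\qquad\frac{\int\delta^*g^{-2}\,dF}{\big(\int g^{-1}\,dF\big)^2}.$$
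The first integrand is minimized pointwise at $g=\delta^*$. By Cauchy–Schwarz, the second expression is at least $1/\int(\delta^*)^{-1}dF$, with equality at $g=\delta^*$. □
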